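# How Many Bootstrap Rounds Are Needed to Learn Centre Partitions from Heavy-Tailed Sample Means?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Clusters-of-Centres (CoC) protocol, each of $K$ sites reports an estimate, a variance estimate and $R$ bootstrap replicates. A coordinator then groups the sites that share a parameter. We study what any coordinator can achieve when the sites are independent, the estimate is the mean of $n$ i.i.d. observations in fixed dimension, the bootstrap is nonparametric, and only a central moment of order $s\ge2$ is bounded. Let $\delta$ be the permitted error probability, assume that $L=\log(K/\delta)$ and $n/L$ exceed a constant, and put $\rho=\log(e+R/L)$. While $\rho$ is below a small multiple of $L/\sqrt{\log L}$, the minimax separation for exact recovery is of order $\sqrt{L/n}+(L/n)^{1-1/s}e^{\Theta(L/\rho)}$. Above a large multiple, it is of order $\sqrt{L/n}$. Under a variance bound and for fixed $\delta$, bootstrap rounds can therefore reduce the separation from $\sqrt{K/n}$ to the Gaussian rate $\sqrt{(\log K)/n}$, and $\exp\{\Theta(\log K/\sqrt{\log\log K})\}$ rounds are necessary and sufficient. The fixed-level CoC algorithm obtains none of this gain.

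## 1 Introduction

Sites in a distributed study often release only standard statistical output. Before pooling it, the coordinator has to decide which sites estimate the same quantity. With many sites and heavy-tailed records, a few local estimates will be badly distorted by outliers, and one such estimate is enough to spoil the grouping.

Debaly et al. (2025) address the grouping problem with the CoC algorithm. Each centre sends its sensitivity and variance matrices once, followed by one bootstrap point estimate per round, and clusters are fused by Cochran-type tests. For fixed $K$, they give a recovery theorem and a detectability threshold of order $\sqrt{(\log n)/n}$. They leave growing $K$ open. In their analysis, a new round is a further opportunity to fuse two clusters, and Gaussian replicates simulated from the summaries serve as well as replicates resampled from the records. Resampled replicates, however, contain information that the summaries lack. We ask how much.

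With access to the records, a mean can be estimated with Gaussian-type deviations under a variance bound alone, although the sample mean does not achieve this (Catoni 2012; Devroye et al. 2016). Recent developments include van Parys & Zwart (2026) and Hammouda et al. (2026), and Minsker (2019) treats distributed estimation of a common parameter. A centre that was free to choose its message could send such a robust estimate. Our question concerns the messages that the CoC protocol prescribes. Exact recovery results for Gaussian mixtures, such as those of Chen & Yang (2020), do not address it, because replicates add nothing to a sufficient summary.

The closest methods are medians of resampled or reweighted estimates (Bühlmann 2003; Orenstein 2019) and the mean estimator of Bahmani (2020), which uses the empirical characteristic function of the raw data. That extreme observations can dominate the bootstrap law of a mean goes back to Athreya (1987). To our knowledge, no earlier work bounds the minimax deviation of a mean estimator, or the minimax separation, in terms of the number of replicates observed.

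**Overview of contributions.** For sample means, under assumptions (H1)–(H3) below, we

1. show that the fixed-level CoC algorithm, with any number of rounds, needs at least the order of separation required when no replicates are sent;
2. prove a lower bound for all coordinators, by constructing samples whose outliers shift the mean but leave the bootstrap law almost exactly symmetric;
3. match this bound, up to constant factors and the constant in the exponent, with an explicit estimator;
4. show that the lower bound ceases to hold when $\rho$ reaches the order $L/\sqrt{\log L}$, where a second estimator attains the Gaussian rate.

**Notations.** The letters $c,C$ denote positive constants that depend only on the moment order $s$ and the dimension $p$. We write $a\asymp b$ when $a/b$ lies between two positive constants, and $\log^+x=\log\max(1,x)$. The overlap of two laws is $\omega(\mu,\nu)=1-\mathrm{TV}(\mu,\nu)$. For $y\in\mathbb R^n$, $\bar y$ is the average of the entries and $H(y)=\sum_j\log^+|y_j|$. Finally, $B_y$ is the law of $\sum_{j=1}^n(y_j^*-\bar y)$, where the $y_j^*$ are drawn with replacement from the entries of $y$.

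### 1.1 Problem Setup

Fix $s\ge2$ and $p\ge1$. Let $\mathcal M_s$ be the set of laws on $\mathbb R^p$ with $\mathbb E\|Z-\mathbb EZ\|^s\le1$. We make the following assumptions.

- **(H1)** Centre $k\in\{1,\dots,K\}$ holds $n$ i.i.d. observations from a law in $\mathcal M_s$ with mean $\theta_k$. The centres are independent.
- **(H2)** Its *transcript* consists of the sample mean $\widehat\theta_k$, the sample covariance $\widehat Q_k$ (with divisor $n$), and the means $\widehat\theta_k^{(1)},\dots,\widehat\theta_k^{(R)}$ of $R\ge0$ independent nonparametric bootstrap samples of size $n$.
- **(H3)** $K\ge2$, $0<\delta\le1/2$, and $L:=\log(K/\delta)$ satisfies $L\ge C_0$ and $n\ge C_0L$, for a sufficiently large $C_0=C_0(s,p)$.

The true partition groups the centres with equal means. A configuration is *$\Delta$-separated* if distinct means are at least $\Delta$ apart. The *minimax separation* $\Delta_R^*$ is the infimum of those $\Delta$ for which some rule based on the transcripts returns the true partition with probability at least $1-\delta$ in every $\Delta$-separated configuration. The rule may be randomised and may depend on $n,K,\delta,R,s$ and $\Delta$. Throughout,
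$$\rho=\log(e+R/L).$$

**On assumptions (H1)–(H3).** For nondegenerate laws, this model is the simplest instance of assumptions (A1)–(A6) of Debaly et al., with sensitivity matrices equal to $I_p$. Our lower bounds thus constrain every method designed for their general framework. Our upper bounds are specific to means. The number of centres may be fixed, with $\delta$ small, or exponential in $n$.

**Paper structure.** Section 2 states the results and Section 3 concludes. All proofs are in the supplementary material, Section 4.

## 2 On the Information Carried by Bootstrap Rounds

Assumptions (H1)–(H3) are in force in all the propositions and theorems.

### 2.1 Few Rounds, and the CoC Algorithm

**Proposition 1.** *For every $R\ge0$,*
$$\Delta_R^*\ge c\Big\{\sqrt{L/n}+n^{-1+1/s}e^{(L-R)/s}\Big\}.$$
*For $R=0$ this bound is attained up to a constant factor.*

For $s=2$ and fixed $\delta$, this gives $\Delta_0^*\asymp\sqrt{K/n}$. The same rate governs the Gaussian "universal" resampling scheme of Debaly et al. with any number of rounds, since the coordinator could simulate those replicates.

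**Proposition 2.** *Let $p=1$ and $\alpha\in(0,1)$. There is a configuration with separation $c_\alpha n^{-1+1/s}e^{L/s}$, where $c_\alpha>0$ depends only on $(\alpha,s)$, in which Algorithm 1 of Debaly et al. (2025) at level $\alpha$ errs with probability greater than $\delta$ for every $R\ge1$.*

### 2.2 A Lower Bound for All Coordinators

A single outlier skews the bootstrap law, and the skew reveals the direction in which the sample mean has moved. The next lemma shows that a suitable group of outliers conceals this direction.

**Lemma 1.** *There is an absolute constant $C_1$ with the following property. For all integers $m\ge C_1$ and $n\ge20m$, some $y\in\mathbb R^n$ has between $m$ and $10m$ nonzero entries and satisfies*
$$\sum_jy_j\ge m,\qquad H(y)\le C_1m\sqrt{\log m},\qquad \mathrm{TV}(B_y,B_{-y})\le e^{-m/300}.$$

**Theorem 1.** *If $\rho\le cL/\sqrt{\log L}$, then*
$$\Delta_R^*\ge c\Big\{\sqrt{L/n}+(L/n)^{1-1/s}e^{cL/\rho}\Big\}.$$

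**Comment on Theorem 1.** Under a moment bound, $H(y)$ measures the cost of the sample $y$ in log-probability. Our sample has three groups of outliers.

- About $m$ outliers of moderate size shift the mean.
- About $N$ outliers of size at most $N$ complete the cancellation of the odd moments up to order $N$. This hides the asymmetry at frequencies below $\eta\approx e^{-m/N}$.
- About $m$ outliers of size $1/\eta$ damp all higher frequencies.

The total cost is of order $N\log N+m^2/N$, whose minimum is of order $m\sqrt{\log m}$.

Moment matching is a standard route to lower bounds; see Wu & Yang (2016). Here the matched object must be a sample, so its weights must be integers. We obtain them from the classical solution of Markov's moment problem (Krein & Nudelman 1977). The third group is a random set with small Fourier coefficients, as in Alon & Roichman (1994).

### 2.3 Two Estimators That Use the Replicates

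The coordinator estimates each coordinate of each $\theta_k$ separately and links the centres whose estimates are close. It therefore suffices to describe one centre, with scalar observations $Z_1,\dots,Z_n$ of mean $\theta$. For a scale $u>0$ and a vector $v\in\mathbb R^n$, define
$$\widehat\varphi(t)=\frac1R\sum_{r=1}^Re^{itun(\widehat\theta^{(r)}-\widehat\theta)},\qquad a_v(t)=\frac1n\sum_{j=1}^ne^{itv_j},\qquad \varphi_v(t)=\{a_v(t)e^{-it\bar v}\}^n.$$
Given the data, $\widehat\varphi$ has expectation $\varphi_v$ with $v_j=u(Z_j-\theta)$.

#### 2.3.1 A phase estimator

For $\rho\ge16$, set
$$\gamma=\max(1,120L/\rho),\qquad u=\gamma^{-1}\min\big\{\sqrt{L/n},\ (L/n)^{1/s}e^{-\gamma/s}\big\},\tag{1}$$
$$\widetilde\theta=\widehat\theta+\frac{\arg\widehat\varphi(1)}{un}.\tag{2}$$
Here $\arg$ is the continuous argument along $[0,1]$ that starts from $0$. If $\widehat\varphi$ vanishes somewhere on $[0,1]$, or if $\rho<16$, we set $\widetilde\theta=\widehat\theta$. The use of a continuous logarithm is borrowed from decompounding (van Es et al. 2007). The resulting error is governed by a sum of sines, as in Bahmani (2020).

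**Theorem 2.** *For every $R\ge0$, the rule based on (2) gives*
$$\Delta_R^*\le C\Big\{\sqrt{L/n}+(L/n)^{1-1/s}e^{CL/\rho}\Big\}.$$

#### 2.3.2 An extrapolation estimator

For $s=2$, Theorem 2 gives the Gaussian rate only when $R$ is a power of $K/\delta$. Fewer rounds suffice if the characteristic function is extrapolated from low frequencies. Put
$$u=\sqrt{L/n},\qquad \ell=\sqrt{\log L},\qquad \eta=e^{-\ell}.$$
Let $\mathcal G$ be the compact set of $v\in\mathbb R^n$ such that

- **(G1)** $\sum_j\min(1,v_j^2)\le7L$ and $|\sum_j\sin v_j|\le7L$;
- **(G2)** $\sum_j\min(1,\eta^2v_j^2)\le2L/\ell$;
- **(G3)** at most $4L/\ell^2$ entries satisfy $|v_j|>\sqrt L$;
- **(G4)** $\sum_jv_j^2\le e^{3L}$.

**Lemma 2.** *Assume (H3). If $v,v'\in\mathcal G$ and $\sup_{[0,\eta]}|\varphi_v-\varphi_{v'}|\le e^{-22L/\ell}$, then $|\bar v-\bar v'|\le70L/n$.*

We use a minimum-distance fit, in the spirit of Neumann & Reiß (2009):
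$$\check\theta=\widehat\theta-u^{-1}\min\Big\{\bar v':\ v'\in\mathcal G,\ \sup_{[0,\eta]}|\varphi_{v'}-\widehat\varphi|\le\tfrac12e^{-22L/\ell}\Big\}.\tag{3}$$
We set $\check\theta=\widehat\theta$ if the set is empty. By compactness, the minimum is lower semicontinuous in the transcript, hence measurable.

**Theorem 3.** *If $\rho\ge67L/\sqrt{\log L}$, then $\Delta_R^*\asymp\sqrt{L/n}$, and the rule based on (3) attains this rate.*

### 2.4 The Number of Rounds Needed for the Gaussian Rate

**Corollary 1.** *Assume (H1)–(H3). Fix a sufficiently large constant $A$, and let $R_A$ be the least $R$ with $\Delta_R^*\le A\sqrt{L/n}$.*

1. *If $s=2$, then $\log R_A\asymp L/\sqrt{\log L}$ as $L\to\infty$, uniformly in $n\ge C_0L$.*
2. *If $s>2$ and $K/\delta=n^\kappa$ for a fixed $\kappa>s/2-1$, then $R_A\asymp\log n$ as $n\to\infty$, with constants that also depend on $\kappa$.*

**Comment (detectability threshold).** Take $K$ fixed and $\delta=n^{-1/2}$, the error scale considered by Debaly et al. By Proposition 1, their threshold $\sqrt{(\log n)/n}$ is attainable over $\mathcal M_s$ without replicates exactly when $s\ge3$. For $2<s<3$, it takes $\Theta(\log n)$ rounds. For $s=2$, it takes $\exp\{\Theta(\log n/\sqrt{\log\log n})\}$ rounds, which is still within their budget $R=o(\sqrt n)$.

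## 3 Concluding Remarks

Resampling schemes with the same Gaussian limit can differ greatly in what they let a coordinator learn. For means under a variance bound and with fixed $\delta$, nonparametric replicates can reduce the squared separation by a factor of order $K/\log K$, whereas simulated Gaussian replicates cannot reduce it at all.

The results have several limitations. The constants in the exponents are not matched, and $C_0$ is very large. The estimators use the moment bound, and we know no efficient algorithm for (3). The laws behind the second term of Theorem 1 are discrete and depend on $(n,K,\delta,R)$. We also leave open the upper bounds for general estimating equations, and whether fewer rounds suffice when each resample's variance is transmitted with its mean.

## References

Alon, N. & Roichman, Y. (1994). Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 271–284.

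Athreya, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* 15, 724–731.

Bahmani, S. (2020). Nearly optimal robust mean estimation via empirical characteristic function. arXiv:2004.02287.

Bühlmann, P. (2003). Bagging, subagging and bragging for improving some prediction algorithms. In *Recent Advances and Trends in Nonparametric Statistics*, Elsevier.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 1148–1185.

Chen, X. & Yang, Y. (2020). Cutoff for exact recovery of Gaussian mixture models. arXiv:2001.01194.

Debaly, Z. M., Ethier, J.-F., Neumann, M. H. & Camirand Lemyre, F. (2025). Learning centre partitions from summaries. arXiv:2509.16337.

Devroye, L., Lerasle, M., Lugosi, G. & Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.

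Fuk, D. Kh. & Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.* 16, 643–660.

Hammouda, I., Minsker, S. & Ndaoud, M. (2026). Sub-Gaussian confidence intervals for heavy-tailed data: characterizing the limits of inference. arXiv:2610.15799.

Krein, M. G. & Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Minsker, S. (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electron. J. Stat.* 13, 5213–5252.

Nazarov, F. L. (1993). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5(4), 3–66.

Neumann, M. H. & Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* 15, 223–248.

Orenstein, P. (2019). Robust mean estimation with the Bayesian median of means. arXiv:1906.01204.

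van Es, B., Gugushvili, S. & Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. *Bernoulli* 13, 672–694.

van Parys, B. P. G. & Zwart, B. (2026). Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Wu, Y. & Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

## 4 Supplementary material

### 4.1 Proofs of the lower bounds

We may take $p=1$, by embedding scalar laws in the first coordinate.

**Lemma 3.** *If $P_+,P_-\in\mathcal M_s$ have distinct means $\theta_\pm$ and their transcript laws have overlap $\omega>8e^{-L}$, then $\Delta_R^*\ge|\theta_+-\theta_-|$.*

*Proof.* Give centre 1 the law $P_+$, and give each other centre $P_+$ or $P_-$ according to independent fair signs. The true partition determines all the signs. By independence, the largest probability of guessing all of them is
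$$(1-\omega/2)^{K-1}\le e^{-K\omega/4}<e^{-2\delta}\le1-\delta.\qquad\square$$

**Lemma 4.** *Let $y\in\mathbb R^n$ have $M\le n/2$ nonzero entries and sum $S>0$. Let $0<w\le\min\{1,S/(2M)\}$. If*
$$\Big(\frac w{2e}\Big)^Me^{-sH(y)}\,\omega(B_y,B_{-y})^R>8e^{-L},\tag{4}$$
*then $\Delta_R^*\ge\dfrac S{2n}\Big(\dfrac n{Mw}\Big)^{1/s}$.*

*Proof.* Put $w(x)=w\max(1,|x|)^{-s}$. If a nonzero value $x$ occurs $N_x$ times in $y$, let $Y=x$ with probability $N_xw(x)/n$. Let $Y=0$ otherwise. Then
$$\mathbb E|Y|^s\le Mw/n,\qquad|\mathbb EY|\le Mw/n\le\bar y/2.$$
Let $P_\pm$ be the law of $\pm\sigma(Y-\bar y)$, where $\sigma=\frac12\{n/(Mw)\}^{1/s}$. Both laws belong to $\mathcal M_s$, and their means differ by at least $\sigma\bar y$.

A sample of $n$ copies of $Y$ is a permutation of $y$ with probability
$$\frac{n!}{(n-M)!\,n^M}\ \mathbb P(Y=0)^{n-M}\prod_{x\ne0}\frac{\{N_xw(x)\}^{N_x}}{N_x!}\ \ge\ 2^{-M}e^{-M}w^Me^{-sH(y)}.$$
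Here we used $(1-M/n)^{n-M}\ge e^{-M}$ and $N_x^{N_x}\ge N_x!$.

On this event, $\widehat\theta=0$ and $\widehat Q$ has the same value under both signs. The replicates, multiplied by $n/\sigma$, are i.i.d. with law $B_{\pm y}$. The overlap of the transcript laws is therefore at least the left side of (4), and Lemma 3 applies. $\square$

#### 4.1.1 Proof of the lower bound in Proposition 1

Choose $\sigma_s>0$ with $\mathcal N(0,\sigma_s^2)\in\mathcal M_s$, and take $P_\pm=\mathcal N(\pm\sigma_s\sqrt{L/n},\sigma_s^2)$. The full samples have overlap $2\Phi(-\sqrt L)>8e^{-L}$, where $\Phi$ is the standard normal distribution function. Passing to transcripts cannot decrease the overlap, so Lemma 3 gives the term $\sqrt{L/n}$.

If $R>L-5$, the other term is at most $Cn^{-1/2}$ and we are done. Otherwise take $y=(1,0,\dots,0)$ and $w=50e^{R-L}\le1/2$. Since
$$\omega(B_y,B_{-y})\ge B_y\{0\}=(1-1/n)^{n-1}\ge1/e,$$
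condition (4) holds, and Lemma 4 gives the second term. $\square$

#### 4.1.2 Proof of Proposition 2

Let $q$ be the $(1-\alpha)$-quantile of $\chi_1^2$. In round one, the integration test accepts the fusion of singletons $\{k\}$ and $\{k'\}$ when
$$n\big(\widehat\theta_k^{(1)}-\widehat\theta_{k'}^{(1)}\big)^2\le q(\widehat Q_k+\widehat Q_{k'}).$$
Put $w=100e^{-L}\le1/2$, $\sigma=\frac12(n/w)^{1/s}$ and $\Delta=\sqrt q\,\sigma/(9n)$. Centre $k$ observes copies of $k\Delta+U+\sigma Y$, with $U$ and $Y$ independent. Here $U$ is uniform on $[-\epsilon,\epsilon]$ with $\epsilon=\min(\Delta,1/8)$. The variable $Y$ equals $\pm1$ with probability $w/(2n)$ each, and $0$ otherwise. These laws belong to $\mathcal M_s$, and the true partition consists of singletons.

Call an observation with $Y\ne0$ an outlier. Let $E_j$ be the event that centre $2j-1$ has no outlier, centre $2j$ has exactly one, and the first resample at centre $2j$ misses it. These events are independent, and each has probability at least $\frac12\cdot\frac w2\cdot\frac14$. At least one occurs with probability at least $1-e^{-Kw/48}>\delta$.

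On $E_j$, the two first-round estimates differ by at most $3\Delta$. The sample at centre $2j$ has range at least $\sigma/2$, so $\widehat Q_{2j}\ge\sigma^2/(8n)$ and the test accepts. Hence either the global test merges all centres, or some fusion occurs by step $2j$. Fusions are never undone. $\square$

#### 4.1.3 Proof of Lemma 1

We take $m$ larger than an absolute constant whenever needed. Put
$$N=\lceil m/\sqrt{\log m}\rceil,\qquad n_0=n-10m\ge n/2,\qquad b=m/n_0\le1/10.$$

**Step 1: An interpolation formula.** For $1\le j\le N$, let $\vartheta_j=(2j-1)\pi/(2N)$ and $\xi_j=N\sin\vartheta_j$. Then $0<\xi_j\le\min(N,\pi j)$. Let $\beta=\arcsin(b/N)\le\vartheta_1/2$.

If $f$ is an odd polynomial of degree at most $N$, then $f(N\sin\vartheta)/\sin\vartheta$ is a polynomial of degree less than $N$ in $\cos\vartheta$. Lagrange interpolation at the Chebyshev nodes $\cos\vartheta_j$, evaluated at $\cos\beta$, gives
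$$n_0f(b)=\sum_{j=1}^Nm\lambda_jf(\xi_j),\qquad\lambda_j=\frac{(-1)^{j+1}\cos N\beta}{N^2(\cos\beta-\cos\vartheta_j)}.\tag{5}$$
By concavity of the sine on $[0,\pi]$,
$$\cos\beta-\cos\vartheta_j\ge\cos(\vartheta_j/2)-\cos\vartheta_j=2\sin(3\vartheta_j/4)\sin(\vartheta_j/4)\ge\vartheta_j^2/\pi^2.$$
Thus $|\lambda_j|\le4/(2j-1)^2$ and $\sum_j|\lambda_j|<5$.

**Step 2: Integer weights.** List the nodes in decreasing order of $\xi_j$. Choose integers $\nu_j$ whose partial sums in this order are the floors of the partial sums of the $m\lambda_j$. Then $|\nu_j-m\lambda_j|<1$, the function $g(x)=\sum_{j:\xi_j>x}(m\lambda_j-\nu_j)$ takes values in $[0,1)$, and
$$\sum_j(m\lambda_j-\nu_j)f(\xi_j)=\int_0^Ng f'.$$

As $\tilde g$ ranges over the measurable maps $[0,N]\to[0,1]$, the vectors $(\int\tilde g(x)x^d\,dx)_{d=0}^N$ form a compact convex set. Among the $\tilde g$ that have the same moments as $g$ for $d<N$, choose one with the largest $N$th moment. Its moment vector lies on the boundary of the set. A supporting hyperplane yields a nonzero polynomial $q$ of degree at most $N$ such that $\tilde g$ maximises $\int\tilde gq$ over all such maps. Hence $\tilde g=\mathbf 1\{q>0\}$ almost everywhere.

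The set $\{q>0\}\cap[0,N]$ consists of at most $N$ intervals, with endpoints $\alpha_l<\alpha_l'$. Since $\deg f'<N$ and $f$ is odd,
$$\int_0^Ngf'=\sum_l\{f(\alpha_l')+f(-\alpha_l)\}.$$
Collect $|\nu_j|$ copies of $\operatorname{sign}(\nu_j)\xi_j$ for each $j$, together with all the $\alpha_l'$ and $-\alpha_l$. These are at most $5m+3N\le8m$ numbers. Pad them with zeros to obtain $x_1,\dots,x_{8m}\in[-N,N]$. By (5),
$$\sum_{j\le8m}f(x_j)+n_0f(-b)=0\quad\text{for every odd polynomial $f$ of degree at most }N.\tag{6}$$
Moreover,
$$\sum_{j\le8m}\log(1+|x_j|)\le m\sum_j|\lambda_j|\log(1+\pi j)+3N\log(1+N)=O(m\sqrt{\log m}).\tag{7}$$

**Step 3: Damping the high frequencies.** In this proof only, put
$$\eta=e^{-1-m/N},\qquad T=2\pi/\eta,\qquad D=\lceil e^{m/100}\rceil,\qquad h=T/D.$$
Then $T\le2\pi e^{1+\sqrt{\log m}}$ and $e^{-m/100}\le h\le1/2$.

Draw $z_1,\dots,z_m$ independently and uniformly from $\{h,2h,\dots,Dh\}$. For $\eta\le t\le\pi/h$,
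$$|\mathbb Ee^{itz_1}|\le\frac1{D\sin(th/2)}\le\frac\pi{Tt}\le\frac12.$$
Hoeffding's inequality gives $\mathbb P(\sum_j\cos tz_j>3m/4)\le e^{-m/32}$. The sum is $mT$-Lipschitz in $t$, and a grid of mesh $1/(8T)$ on $[\eta,\pi/h]$ needs at most $30D$ points. Since $30De^{-m/32}<1$, we can fix $z_1,\dots,z_m$ such that
$$\sum_{j=1}^m(1-\cos tz_j)\ge m/8\qquad(\eta\le|t|\le\pi/h).\tag{8}$$

**Step 4: The sample.** Extend $x_1,\dots,x_{8m}$ to $x\in\mathbb R^n$ by appending the $2m$ numbers $\pm(z_j-b)$ and then $n_0$ copies of $-b$. By (6), $\bar x=0$. Set
$$y_j=h\lceil(x_j+b)/h\rceil.$$
The last $n_0$ entries of $y$ vanish, and $z_1,\dots,z_m$ appear among the others. So $y$ has between $m$ and $10m$ nonzero entries, and $\sum_jy_j\ge nb\ge m$.

We have $|y_j|\le|x_j|+1\le m$. Together with (7) and the bound on $T$, this gives $H(y)=O(m\sqrt{\log m})$. At most $10m$ entries were rounded, so
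$$\sum_j|y_j-\bar y-x_j|\le20mh.\tag{9}$$

**Step 5: Total variation.** Both $B_y$ and $B_{-y}$ are supported on $h\mathbb Z$. Their characteristic functions are $\varphi_y$ and its complex conjugate.

Let $|t|\le\eta$. In $\sum_j\sin tx_j$, the pairs $\pm(z_j-b)$ cancel. For the remaining terms, (6) removes the Taylor polynomial of order $N$, and so
$$\Big|\sum_j\sin tx_j\Big|\le\frac{\eta^{N+1}(8mN^{N+1}+n_0b^{N+1})}{(N+1)!}\le9m(e\eta)^{N+1}\le9me^{-m}.$$
Using (9), and $|\zeta^n-\bar\zeta^n|\le2n|\operatorname{Im}\zeta|$ for $|\zeta|\le1$, we obtain
$$|\varphi_y(t)-\varphi_{-y}(t)|\le18me^{-m}+40mh\le e^{-m/101}.$$

Let $\eta\le|t|\le\pi/h$. In the identity $|a_y(t)|^2=1-n^{-2}\sum_{j,l}\{1-\cos t(y_j-y_l)\}$, keep only the pairs formed by one of the $n_0$ zeros and one of the $z_j$. By (8), $|a_y(t)|^2\le1-m/(8n)$. Hence $|\varphi_y(t)|\le e^{-m/16}$.

Parseval's identity now gives
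$$\sum_{z\in h\mathbb Z}(B_y\{z\}-B_{-y}\{z\})^2=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}|\varphi_y-\varphi_{-y}|^2\le he^{-2m/101}+4e^{-m/8}\le2he^{-2m/101}.$$
Let $W=e^{m/101}$. The interval $[-W,W]$ contains at most $3W/h$ lattice points. Both laws are centred, with variance at most $\sum_jy_j^2\le10m^3$. Applying Cauchy–Schwarz inside the interval and Chebyshev's inequality outside it yields
$$\mathrm{TV}(B_y,B_{-y})\le\tfrac12\big(6We^{-2m/101}\big)^{1/2}+10m^3W^{-2}\le e^{-m/300}.\qquad\square$$

#### 4.1.4 Proof of Theorem 1

Let $C_2=\max(C_1,1500)$ and $m=\lceil C_2\rho\rceil\le2C_2\rho$. If the constant $c$ in the hypothesis is small enough, then $m\le L$ and
$$10m\log(40e)+sC_1m\sqrt{\log m}\le L/4.$$
Take $y$ from Lemma 1. Since $Re^{-\rho}\le L$ and $\rho\ge1$,
$$\omega(B_y,B_{-y})^R\ge\exp(-2Re^{-5\rho})\ge e^{-L/4}.$$
Choose $w=\frac1{20}e^{-L/(40m)}$, which is admissible in Lemma 4 because $S\ge m$ and $M\le10m$. The left side of (4) is then at least $e^{-3L/4}>8e^{-L}$. Therefore
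$$\Delta_R^*\ge\frac12\Big(\frac mn\Big)^{1-1/s}e^{L/(40sm)}\ge\frac1{160s}\Big(\frac Ln\Big)^{1-1/s}e^{L/(80sm)}.$$
The last step uses $(m/L)^{1-1/s}\ge m/L$ and $e^x\ge x$ at $x=L/(80sm)$. Now use $m\le2C_2\rho$. The term $\sqrt{L/n}$ comes from Proposition 1. $\square$

### 4.2 Proofs of the upper bounds

Suppose that a scalar estimator has error at most $r$ with probability at least $1-e^{-L}/p$, uniformly over $\mathcal M_s$. Apply it to every coordinate at every centre. With probability at least $1-\delta$, all $K$ errors have norm at most $\sqrt p\,r$. Linking the estimates within distance $2\sqrt p\,r$ then recovers every partition whose separation exceeds $4\sqrt p\,r$. Thus
$$\Delta_R^*\le4\sqrt p\,r.\tag{10}$$
By (H3), a failure probability of $8e^{-2L}$ is small enough for this purpose.

#### 4.2.1 Proof of the upper bound in Proposition 1

For i.i.d. scalar observations with law in $\mathcal M_s$, the inequality of Fuk & Nagaev (1971) states that
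$$\mathbb P\big(n|\widehat\theta-\theta|>x\big)\le Cnx^{-s}+2e^{-cx^2/n}\qquad(x>0).$$
So the sample mean satisfies (10) with $r=C\{\sqrt{L/n}+n^{-1+1/s}e^{L/s}\}$. $\square$

#### 4.2.2 Auxiliary bounds

Since $1-\cos x\le2\min(1,x^2)$, every $v\in\mathbb R^n$ satisfies
$$\sum_j\min(1,t^2v_j^2)\le m\le\frac n4\quad\Longrightarrow\quad\operatorname{Re}a_v(t)\ge1-\frac{2m}n\ge\frac12\ \text{ and }\ |\varphi_v(t)|\ge e^{-4m}.\tag{11}$$

Now let $v_j=u(Z_j-\theta)$, and let $F(x)$ be $\min(1,x^2)$, $\sin x$ or $-\sin x$. In each case $|F(x)|\le\min(1,|x|)$. Also $\mathbb EF(v_1)\le u^2$, because $\mathbb Ev_1=0$ and $|\sin x-x|\le x^2$.

For $\gamma\ge1$, the quantity $e^{\gamma F(x)}-1-\gamma F(x)$ is at most $\gamma^2x^2$ when $\gamma|x|\le1$, and at most $e^\gamma|\gamma x|^s$ otherwise. Consequently,
$$\mathbb E\exp\Big\{\gamma\sum_jF(v_j)\Big\}\le\exp\{2n(\gamma u)^2+ne^\gamma(\gamma u)^s\}.\tag{12}$$

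**Lemma 5.** *Suppose that $nu^2\le L$, $0<\varepsilon\le1$ and $R\ge160L\varepsilon^{-3}$. With probability at least $1-3e^{-2L}$, we have $\sum_jv_j^2\le e^{3L}$ and $\sup_{[0,1]}|\widehat\varphi-\varphi_v|\le\varepsilon$.*

*Proof.* By Markov's inequality, the first claim fails with probability at most $e^{-2L}$. Condition on data for which it holds.

The variables $un(\widehat\theta^{(r)}-\widehat\theta)$ have second moment at most $e^{3L}$. Outside an event of probability $e^{-2L}$, the average of their absolute values is at most $e^{4L}$, and then $\widehat\varphi-\varphi_v$ is $2e^{4L}$-Lipschitz. It thus suffices to bound this difference by $\varepsilon/2$ on a fixed grid of at most $5e^{4L}/\varepsilon$ points. By Hoeffding's inequality for the real and imaginary parts, this fails with probability at most
$$20e^{4L}\varepsilon^{-1}e^{-R\varepsilon^2/16}\le e^{-2L}.\qquad\square$$

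#### 4.2.3 Proof of Theorem 2

For $\rho<16$, the claim follows from Section 4.2.1. Let $\rho\ge16$ and put $m=5L/\gamma\le n/4$.

By (1), the right side of (12) is at most $e^{3L}$. Hence, outside an event of probability $3e^{-2L}$,
$$\sum_j\min(1,v_j^2)\le m,\qquad\Big|\sum_j\sin v_j\Big|\le m.$$
By (11), $\operatorname{Re}a_v\ge1/2$ and $|\varphi_v|\ge e^{-4m}$ on $[0,1]$. Writing $\operatorname{Arg}$ for the principal argument, we therefore have
$$\arg\varphi_v(1)=n\operatorname{Arg}a_v(1)-un(\widehat\theta-\theta),\qquad n|\operatorname{Arg}a_v(1)|\le2n|\operatorname{Im}a_v(1)|\le2m.$$

Lemma 5 applies with $\varepsilon=e^{-4m}/2$, because
$$R/L=e^\rho-e\ge1280e^{\rho/2}\ge1280e^{12m}.$$
Outside a further event of probability $3e^{-2L}$, we thus have $|\widehat\varphi/\varphi_v-1|\le1/2$ on $[0,1]$. The two continuous arguments then differ by less than $1$. Since $\gamma\le8L$,
$$|\widetilde\theta-\theta|\le\frac{2m+1}{un}\le\frac{18L}{n\gamma u}=18\max\big\{\sqrt{L/n},\ (L/n)^{1-1/s}e^{\gamma/s}\big\}.$$
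The theorem follows from (10). $\square$

#### 4.2.4 Proof of Lemma 2

We use Turán's lemma (see Nazarov 1993). It provides an absolute constant $C_T\ge1$ such that every $g(t)=\sum_{j=1}^Jc_je^{i\xi_jt}$, with real $\xi_j$ and complex $c_j$, satisfies
$$\sup_{[0,1]}|g|\le(C_T/\eta)^J\sup_{[0,\eta]}|g|\qquad(0<\eta\le1).\tag{13}$$
If a polynomial of degree less than $d$ is added to $g$, then (13) holds with $J+d$ in place of $J$. To see this, replace $t$ in the polynomial by $(e^{i\epsilon t}-1)/(i\epsilon)$ and let $\epsilon\to0$.

**Step 1: Taking the $n$th root.** Put $\tau=\bar v'-\bar v$ and
$$f(t)=\sum_je^{it(v_j+\tau)}-\sum_je^{itv_j'}.$$
By (G2) and (11), $|\varphi_{v'}|\ge e^{-8L/\ell}$ on $[0,\eta]$. On this interval, $\chi(t)=e^{it\tau}a_v(t)/a_{v'}(t)$ is continuous, with $\chi(0)=1$ and $\chi^n=\varphi_v/\varphi_{v'}$. Hence
$$|\chi^n-1|\le\varepsilon_1:=e^{-14L/\ell}.$$
By continuity, $\chi$ is the principal $n$th root of $\chi^n$, so $|\chi-1|\le4\varepsilon_1/n$. Since $f=na_{v'}(\chi-1)$,
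$$\sup_{[0,\eta]}|f|\le4\varepsilon_1\le1.\tag{14}$$

**Step 2: A first bound on $\tau$.** We have the identity
$$e^{it\tau}-1=f(t)/n-e^{it\tau}\{a_v(t)-1\}+\{a_{v'}(t)-1\}.\tag{15}$$
By (G1) and Cauchy–Schwarz, both $|a_v-1|$ and $|a_{v'}-1|$ are at most $2\sqrt{7L/n}$ on $[0,1]$. Therefore
$$t\in[0,1],\ |f(t)|\le1\quad\Longrightarrow\quad|e^{it\tau}-1|\le12\sqrt{L/n}<2.\tag{16}$$
By (14), this applies on all of $[0,\eta]$. It follows first that $\eta|\tau|<\pi$, and then that $\eta|\tau|\le6\pi\sqrt{L/n}$. For large $L$ we obtain $n\tau^2\le L^2$, and so $|\tau|\le\sqrt L$.

**Step 3: Extrapolation.** By (G3), at most $8L/\ell^2$ terms of $f$ come from entries of $v$ or $v'$ that exceed $\sqrt L$ in modulus. The remaining frequencies $\xi$ satisfy $|\xi|\le2\sqrt L$. By (G1) and Step 2, their squares sum to at most $2\cdot7L^2+2L^2+7L^2=23L^2$.

Replace these remaining terms by their Taylor polynomials of degree $d-1$, where $d=\lceil4L/\ell^2\rceil$, and call the resulting function $f_0$. For large $L$,
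$$\sup_{[0,1]}|f-f_0|\le\frac{23L^2(2\sqrt L)^{d-2}}{d!}\le6L\Big(\frac{2e\sqrt L}d\Big)^d\le L^{-d/4}\le e^{-L}.$$
The function $f_0$ is a polynomial of degree less than $d$ plus at most $8L/\ell^2$ exponentials. For large $L$, its amplification factor in (13) is at most $e^{13L/\ell}$. By (14),
$$\sup_{[0,1]}|f|\le e^{13L/\ell}(4\varepsilon_1+e^{-L})+e^{-L}\le1.$$

**Step 4: Conclusion.** Now (16) applies on all of $[0,1]$, so $|\tau|<\pi$. At $t=1$, both parts of (G1) together give $|a_v(1)-1|\le21L/n$, and likewise for $v'$. By (15), $|e^{i\tau}-1|\le43L/n$. Hence $|\tau|\le\frac\pi2\cdot43L/n\le70L/n$. $\square$

#### 4.2.5 Proof of Theorem 3

The lower bound is contained in Proposition 1. For the upper bound we may take $s=2$, since $\mathcal M_s\subset\mathcal M_2$. Let $v_j=u(Z_j-\theta)$.

By (12) with $\gamma=1$, condition (G1) fails with probability at most $3e^{-2L}$.

By Chernoff's bound, a sum of independent $[0,1]$-valued variables with total mean at most $\lambda$ exceeds $x$ with probability at most $(e\lambda/x)^x$. For (G2), take $\lambda=\eta^2L$. The failure probability is at most
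$$(e\ell\eta^2/2)^{2L/\ell}\le\eta^{2L/\ell}=e^{-2L}.$$
For (G3), Chebyshev's inequality allows $\lambda=1$. With $x=4L/\ell^2$, the failure probability is at most $(e/x)^x\le L^{-x/2}=e^{-2L}$.

The hypothesis on $\rho$ gives $R\ge1280Le^{66L/\ell}$, so Lemma 5 applies with $\varepsilon=\frac12e^{-22L/\ell}$ and also supplies (G4). With probability at least $1-8e^{-2L}$, the true vector $v$ is therefore feasible in (3).

On this event, let $v'$ be a minimiser in (3). Since $\theta=\widehat\theta-\bar v/u$, Lemma 2 gives
$$|\check\theta-\theta|=|\bar v-\bar v'|/u\le70\sqrt{L/n}.$$
Apply (10). $\square$

#### 4.2.6 Proof of Corollary 1

Let $s=2$. If $\rho\le cL/\sqrt{\log L}$, Theorem 1 gives $\Delta_R^*\ge ce^{\sqrt{\log L}}\sqrt{L/n}$, which exceeds $A\sqrt{L/n}$ for large $L$. Together with Theorem 3, this proves part 1.

For part 2, we have $L=\kappa\log n$. Proposition 1 forces
$$R_A\ge(\kappa-s/2+1)\log n-O(\log\log n).$$
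Conversely, take $R=\lceil A'L\rceil$ with $\log A'>C\kappa/(1/2-1/s)$, where $C$ is the constant of Theorem 2. The second term in that theorem is then $o(\sqrt{L/n})$, so $R_A\le\lceil A'L\rceil$ for large $n$. $\square$
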